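# A Square-Root Law for Log-Gaussian Cox Processes, and a Sharp Comparison with Measure Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-Gaussian Cox process is the standard Bayesian model for an unknown intensity function, and measure transport is a recent alternative. We determine how much accuracy the former must lose, however its mean and covariance functions are chosen. Consider intensity functions generated by neural autoregressive flows of width $M$, in any dimension $d\ge2$, and a pattern of about $n$ points. Maximum likelihood over the flows has squared Hellinger error at most of order $M\log n/n$. We prove that the best log-Gaussian Cox process has posterior error of order $\sqrt{M/n}$, up to a factor $\sqrt{\log n}$. The lower bound holds for all log-concave priors, and survives data-driven selection among exponentially many of them. The upper bound is universal: on any totally bounded class, a Gaussian prior can imitate an arbitrary estimator applied to a thinned pattern. We also obtain sharp exponents on nonparametric classes, and a lower bound for logistic Gaussian process density estimation.

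**Keywords:** Poisson Point Process; Log-Gaussian Cox Process; Measure Transport; Posterior Contraction

## 1. Introduction

The analysis of a spatial point pattern usually begins with its intensity function. In a log-Gaussian Cox process (LGCP; Møller et al., 1998), the logarithm of this function is given a Gaussian prior. Ng and Zammit-Mangion (2020) instead model the intensity through a stack of increasing triangular maps. They prove a universal approximation theorem, and report a slightly better fit than an LGCP on earthquake locations near Fiji. They also suggest that transport can capture anisotropy and nonstationarity for which an LGCP would need further modeling effort. Since both models are universal approximators, approximation alone cannot decide between them. The underlying question is whether some choice of mean and covariance function lets an LGCP do what transport does.

Upper bounds are available on both sides. Gaussian process priors attain optimal rates for smooth intensities (Kirichenko and van Zanten, 2015; Giordano et al., 2023), including some anisotropic ones (Dolmeta and Giordano, 2025). Rates for triangular transport are given by Irons et al. (2022) and Wang and Marzouk (2022), and rates for deep intensity models by Yara and Terada (2026).

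Less is known about what Gaussian priors cannot do. Castillo (2008) bounds the rate of a given prior through its concentration function. The closest works to ours are Agapiou and Wang (2024) and Giordano et al. (2022). They show that Gaussian priors with arbitrary covariance are polynomially suboptimal on certain Besov and compositional classes, respectively. Both proofs are for Gaussian white noise, and use the linearity of the posterior mean in the data. Outside conjugate settings, there are lower bounds for particular families, such as Laplace priors (Castillo et al., 2015) and Whittle–Matérn priors (Abraham and Deo, 2023). We know of no published lower bound for all LGCPs beyond the minimax bound itself.

Here, we give such a bound and show that its exponent is exact. On the transport model, the best LGCP attains the square root of the error of the transport estimator, up to logarithms. The difficult intensities lie between 1 and 2, and consist of thin faults of unknown position and orientation on a constant background. The exponent $1/2$ does not depend on the dimension, and it has a specific origin. An LGCP posterior can react arbitrarily strongly to points that fall in a region where it has given up on accuracy. We show that this lets it imitate any estimator on a fraction of the data, and that on thin faults it can do no better.

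Section 2 introduces the two models. Section 3 states the main results and outlines their proofs. Section 4 applies them to hyperparameter selection, nonparametric classes and density estimation, and Section 5 concludes. Full proofs are in Appendix A.

## 2. Transport Models and Cox Processes

Let $\mathcal X=(0,1)^d$ with $d\ge2$. We observe a Poisson process $X\subset\mathcal X$ with intensity $n\lambda(\cdot)$, where the *exposure* $n>0$ is known. Section 2.1 describes the transport model for $\lambda$, Section 2.2 the Bayesian model, and Section 2.3 the criterion by which we compare them.

### 2.1 Neural Autoregressive Flows

Let $\sigma$ be the sigmoid function, and let $y\in\mathbb R^d$ be the coordinatewise logit of $x\in\mathcal X$. A neural autoregressive flow of width $M$ (Huang et al., 2018) is a triangular map whose $k$th component is

$$
\sigma^{-1}\Big(\sum_{i=1}^M w_i\,\sigma(a_iy_k+b_i)\Big). \tag{1}
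$$

The $b_i$, the $\log a_i$ and the unnormalized $\log w_i$ are outputs of a conditional network with inputs $y_1,\dots,y_{k-1}$, and the $w_i$ are normalized to sum to one. Each conditional network has one hidden layer of $H$ sigmoid units.

Let $T$ be a composition of $N$ such maps. The *process density* $\rho$ is the density of $x$ when $T(y)$ has independent standard logistic coordinates. Equivalently, the reference measure is uniform on the cube.

Throughout, $N\ge1$ and $H\ge d-1$ are fixed. For $B\ge M\ge2$, let $\mathcal F(M,B)$ be the set of intensities $\lambda=\Lambda\rho$ for which $1\le\Lambda\le2$, all network parameters lie in $[-B,B]$, and $1/B\le a_i\le B$ everywhere.

### 2.2 Log-Concave Priors

Let $\Pi$ be a prior for $f=\log\lambda$ on a separable Banach space of bounded Borel functions with the supremum norm. This covers continuous fields on $[0,1]^d$ as well as lattice approximations. The posterior is

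$$
\Pi(\mathrm df\mid X)\propto \mathcal L(f)\,\Pi(\mathrm df),\qquad \mathcal L(f)=\exp\Big(\sum_{x\in X}f(x)-n\int e^f\Big).
$$

It is defined for almost every $X$, since the normalizing constant has mean $e^{-n}$ when $\lambda=1$.

The prior is *log-concave* if $\Pi((1-t)A+tA')\ge\Pi(A)^{1-t}\Pi(A')^t$ for compact sets $A,A'$ and $0<t<1$. Every Gaussian prior is log-concave, whatever its mean and covariance (Borell, 1974). So are Besov–Laplace priors, and Gaussian priors conditioned on convex sets. We use two standard facts.

**(L1)** If nonnegative measurable functions satisfy $W((1-t)f+tf')\ge U(f)^{1-t}V(f')^t$ for all $f,f'$, then
$$\int W\,\mathrm d\Pi\ge\Big(\int U\,\mathrm d\Pi\Big)^{1-t}\Big(\int V\,\mathrm d\Pi\Big)^t.$$
This follows from the definition, applied to level sets, and the Prékopa–Leindler inequality on the line. Since $\log\mathcal L$ is concave, it implies that the posterior is log-concave.

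**(L2)** There is a universal $c_0>0$ with the following property. If $U$ is a continuous affine functional of a log-concave random element and $s^2=\mathbb EU^2>0$, then $\mathbb Ee^{c_0|U|/s}\le2$ and $\mathbb P(|U|<c_0s)\le1/4$ (Borell, 1974; Carbery and Wright, 2001).

### 2.3 Measuring Accuracy

We use the squared Hellinger distance $h^2(\lambda,\lambda')=\int(\sqrt\lambda-\sqrt{\lambda'})^2$. It is dominated by the Kullback–Leibler divergence between the corresponding Poisson processes, so our lower bounds hold for that divergence too.

For a class $\mathcal F$ of intensities, let $R_n(\mathcal F)$ be the infimum of those $r$ for which some estimator satisfies

$$
\mathbb P_\lambda\big(h^2(\hat\lambda,\lambda)\le r\big)\ge0.99\quad\text{for all }\lambda\in\mathcal F.
$$

Let $R_n^{\rm LG}(\mathcal F)$ be the infimum of those $r$ for which some Gaussian prior satisfies

$$
\mathbb P_\lambda\Big(\Pi\big(h^2(e^f,\lambda)\le r\mid X\big)\ge\tfrac12\Big)\ge0.9\quad\text{for all }\lambda\in\mathcal F.
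$$

The prior may depend on both $n$ and $\mathcal F$. The letters $c$ and $C$ denote positive constants that depend only on $d,N,H$ unless stated otherwise.

## 3. The Best Attainable Accuracy of a Log-Gaussian Cox Process

### 3.1 The Transport Estimator

The transport estimator is $\hat\lambda=(|X|/n)\hat\rho$, where $\hat\rho$ maximizes $\sum_{x\in X}\log\rho(x)$ over the model. The following benchmark is obtained by the usual entropy argument (Wong and Shen, 1995).

**Proposition 3.1.** *The class $\mathcal F(M,B)$ is totally bounded in $L^1$. For $n\ge1$ and $\lambda\in\mathcal F(M,B)$, the transport estimator satisfies $h^2(\hat\lambda,\lambda)\le CM\log(Bn)/n$ with probability at least $0.99$.*

The proof is in Appendix A.1.

### 3.2 A Lower Bound for Every Log-Concave Prior

We first record that the posterior always has Gaussian concentration in the Hellinger metric.

**Proposition 3.2.** *Let $\mu=\Pi(\cdot\mid X)$ with $\Pi$ log-concave. If $h(e^f,e^{f'})\ge r$ for all $f\in A$ and $f'\in A'$, then $\mu(A)\mu(A')\le e^{-nr^2}$.*

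The proof, in Appendix A.2, adapts the derivation of Gaussian concentration by Maurey (1991). Our main result is the following.

**Theorem 3.1.** *There are $c_1,c_2>0$, depending only on $d$, such that the following holds whenever $2\le M\le c_2n$. There is a random intensity $\lambda\in\mathcal F(M,n)$, with $1\le\lambda\le2$, such that for every log-concave prior $\Pi$,*

$$
\mathbb P\Big(\Pi\big(h^2(e^f,\lambda)\le c_1\sqrt{M/n}\;\big|\;X\big)\ge e^{-c_1\sqrt{Mn}}\Big)\le e^{-(M-1)/5}.
$$

*The probability is over $\lambda$ and $X$, and the law of $\lambda$ does not depend on $\Pi$.*

We outline the argument here and prove the theorem in Appendix A.3.

*Sketch of proof of Theorem 3.1*

1. The intensity is 1 plus $D=M-1$ thin random faults, with total mass of order $\delta$. Each fault is one component in (1).

2. Suppose that the posterior has squared error at most $\delta$. By log-concavity, $f-\log\lambda$ then has integrated mean square $O(\delta)$ outside an exceptional region of volume $O(\delta)$.

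3. Add the points of one more fault. There are about $n\delta/D$ of them, so they probably miss the exceptional region if $n\delta^2/D$ is small. Because the fault has a random orientation, its points then tilt the posterior about as much as a wider and fainter fault would. By Proposition 3.2, such a tilt is weak.

4. Hence, with probability at least $0.9^D$, the posterior stays near the original intensity after $D$ further faults are added.

5. A pattern with $2D$ faults can be split into original and added faults in at least $2^D$ equally likely ways. Its posterior can be near only a few of the corresponding intensities. So the supposition in Step 2 has exponentially small probability.

The counting in Step 5 resembles the packing arguments of differential privacy (Hardt and Talwar, 2010).

### 3.3 A Universal Upper Bound

The exceptional region in Step 2 can actually be exploited. Observing at exposure $np$ is the same as retaining each point with probability $p$. The next theorem says that an LGCP can imitate any estimator of such thinned data, at an additional cost of order $p$.

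**Theorem 3.2.** *Let $\mathcal F$ be totally bounded in $L^1$, with $\int\lambda\le2$ for all $\lambda\in\mathcal F$. Then, for all $n>0$ and $0<p<1$,*

$$
R^{\rm LG}_n(\mathcal F)\le10p+18R_{np}(\mathcal F).
$$

*The Gaussian prior can be taken to have finite rank and smooth sample paths.*

The proof is in Appendix A.4. The prior sacrifices a finely dispersed region of volume $p$, and uses the points that fall there to select an estimate for the rest of the domain.

### 3.4 The Square-Root Law

**Theorem 3.3.** *Let $d\ge2$, $2\le M\le cn$ and $\mathcal F=\mathcal F(M,n)$. Then*

$$
R_n(\mathcal F)\le C\,\frac{M\log n}{n},\qquad c\sqrt{\frac Mn}\le R_n^{\rm LG}(\mathcal F)\le C\sqrt{\frac{M\log n}{n}},
$$

*and the first bound is attained by the transport estimator.*

*Proof.* The first bound is Proposition 3.1. The second follows from Theorem 3.1, since $e^{-1/5}<0.9$ and $e^{-c_1\sqrt{Mn}}\le1/2$ when $M/n$ is small. For the third, put $p=\sqrt{M\log n/n}$. If $p<1$, then $R_{np}(\mathcal F)\le Cp$ by Proposition 3.1, and Theorem 3.2 applies. If $p\ge1$, use the degenerate prior $f=0$. ∎

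## 4. Illustrations

We give three consequences of the results in Section 3.

### 4.1 Hyperparameters and Credible Sets

In practice the covariance function is tuned on the data. The exponentially small probability in Theorem 3.1 covers this through a union bound.

**Corollary 4.1.** *Let $2\le M\le c_2n$, and let $\Pi_1,\dots,\Pi_J$ be log-concave priors with $J\le e^{(M-1)/10}$. There is a $\lambda\in\mathcal F(M,n)$ for which the following has probability at least $1-e^{-(M-1)/10}$: every convex combination of the $J$ posteriors gives mass less than $e^{-c_1\sqrt{Mn}}$ to $\{h^2(e^f,\lambda)\le c_1\sqrt{M/n}\}$.*

This includes hierarchical Bayes, empirical Bayes and cross-validation over any hyperparameters that can be stored in $(M-1)/7$ bits. The count is nearly optimal. By Appendix A.1, selecting among $e^{CM\log n}$ degenerate priors attains the error of the transport estimator. To close the gap, the hyperparameters must therefore be about as rich as the transport map itself.

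On the same event, every Hellinger credible ball of level at least $1/2$ either misses $\lambda$ or has squared radius at least $c\sqrt{M/n}$.

### 4.2 Nonparametric Classes

For $s>0$, let $\mathcal A_s$ be the set of intensities $1\le\lambda\le2$ that lie within Hellinger distance $M^{-s}$ of $\mathcal F(M,M^{2s+2})$ for every $M\ge2$. These are the intensities that flows approximate at a given polynomial rate.

**Corollary 4.2.** *For large $n$, with constants that may also depend on $s$,*

$$
R_n(\mathcal A_s)\le C\Big(\frac{\log n}{n}\Big)^{\frac{2s}{2s+1}},\qquad c\,n^{-\frac{2s}{4s+1}}\le R_n^{\rm LG}(\mathcal A_s)\le C\Big(\frac{\log n}{n}\Big)^{\frac{2s}{4s+1}}.
$$

*The first bound is attained by an estimator that is itself a flow.*

The proof is in Appendix A.5. As $s$ grows, the exponent for flows tends to 1, while that for the best LGCP stays below $1/2$. More generally, Theorem 3.2 turns any attainable exponent $e\in(0,1)$ into the exponent $e/(1+e)$ for an LGCP. The corollary shows that this conversion cannot be improved for any $e$.

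### 4.3 Density Estimation

Suppose that $k$ independent points are drawn from a density $\rho$, and that the prior on $\rho$ is the law of $\rho_f=e^f/\int e^f$. For Gaussian $f$, this is the logistic Gaussian process prior.

**Corollary 4.3.** *For $2\le M\le ck$, there is a random process density $\rho$ of width $M$, with $1/2\le\rho\le2$, such that the following holds for every log-concave law of $f$. The posterior gives mass at least $1/2$ to $\{h^2(\rho_f,\rho)\le c\sqrt{M/k}\}$ with probability at most $3\sqrt k\,e^{-(M-1)/5}$.*

The bound tends to zero once $M\ge3\log k$. The proof is in Appendix A.6.

## 5. Conclusion

We have determined, up to a logarithm, the best accuracy that a log-Gaussian Cox process can attain on the measure transport model. It is the square root of the accuracy of the transport estimator, in every dimension $d\ge2$. No choice of mean or covariance function removes the gap. Conversely, Theorem 3.2 limits the loss of the best LGCP on every totally bounded class, and the transport model shows that this limit is reached.

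The results are statistical rather than computational. The transport estimator is a global maximizer over bounded parameters, and the priors of Theorem 3.2 serve to show sharpness and are not meant for practical use.

Several questions remain. Our bounds differ by a factor $\sqrt{\log n}$. They concern the posterior distribution, and do not exclude an accurate pointwise mean or median of a diffuse posterior. Finally, the proof uses the concavity of the log-likelihood, so Cox processes with other link functions would need a different argument.

## Appendix A: Proof of Results

### A.1 Proof of Proposition 3.1

The parameter vector $\vartheta$ ranges over a compact set of dimension at most $CM$. Put $z_i=a_iy_k+b_i$ and $P_\pm=\sum_iw_i\sigma(\pm z_i)$. The component (1) equals $\log P_+-\log P_-$, and the logarithm of its derivative in $y_k$ is

$$
\log\sum_iw_ia_i\sigma(z_i)\sigma(-z_i)-\log P_+-\log P_-.
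$$

Both $\log\sigma$ and log-sum-exp are 1-Lipschitz. Hence both expressions are $C$-Lipschitz in $(\log w_i,\log a_i,z_i)_i$ for the maximum norm. Induction over the $N$ maps gives

$$
|\log\rho_\vartheta(x)-\log\rho_{\vartheta'}(x)|\le B^C(1+|y|)^C\,\|\vartheta-\vartheta'\|_\infty. \tag{2}
$$

The component (1) lies between $\min_iz_i$ and $\max_iz_i$, so $|y|\le B^C(1+|T(y)|)$. The factor $(1+|y|)^C$ therefore has mean at most a fixed power of $B$ under every density in the model.

A net in parameter space now yields model densities $\rho_1,\dots,\rho_J$, with $\log J\le CM\log(Bn)$, and a function $\Delta$ with the following properties. Every model density $\rho$ satisfies $\int\Delta\rho\le1/n$, and satisfies $|\log\rho-\log\rho_j|\le\Delta$ for some $j$. For that $j$,
$$h^2(\rho,\rho_j)\le\int\rho\log(\rho/\rho_j)\le1/n.$$
As $n$ is arbitrary, this also proves total boundedness.

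Let $\lambda=\Lambda\rho_0$ be the truth. With probability at least $0.999$ we have $\sum_{x\in X}\Delta(x)\le C$. On this event, the net point of $\hat\rho$ satisfies $\sum_{x\in X}\log(\rho_j/\rho_0)(x)\ge-C$. For each fixed $j$,

$$
\mathbb E\prod_{x\in X}\sqrt{\rho_j(x)/\rho_0(x)}=\exp\big(-n\Lambda h^2(\rho_j,\rho_0)/2\big).
$$

Markov's inequality and a union bound give $h^2(\hat\rho,\rho_0)\le C(1+\log J)/n$ with probability at least $0.998$. The bound $\mathbb E(\sqrt{|X|/n}-\sqrt\Lambda)^2\le1/n$ completes the proof. ∎

### A.2 Proof of Proposition 3.2

Direct calculation gives

$$
\mathcal L\Big(\frac{f+f'}2\Big)=\sqrt{\mathcal L(f)\mathcal L(f')}\,\exp\Big(\frac n2h^2(e^f,e^{f'})\Big).
$$

Apply (L1) with $t=1/2$, $U=\mathcal L1_A$, $V=\mathcal L1_{A'}$ and $W=e^{-nr^2/2}\mathcal L$. ∎

### A.3 Proof of Theorem 3.1

We use constants $\gamma,L,\kappa,c_2$, chosen in that order. First, $\gamma\le1/25$ is small in terms of the constant in Lemma A.1(ii). Next, $L=8/\gamma$. Then $\kappa\le1$ is small in terms of $L$. Finally, $c_2$ is small in terms of all three. Constants $c,C$ do not depend on these choices, while $C_L$ may depend on $L$. Put

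$$
D=M-1,\qquad\delta=\kappa\sqrt{D/n},\qquad\ell=\frac1{3D},\qquad\tau=\delta\ell,\qquad\nu=\frac\tau{12}.
$$

Then

$$
D\nu=\delta/36,\qquad n\nu\delta=\kappa^2/36. \tag{3}
$$

Decreasing $c_2$ makes $\delta$ as small, and $n\nu$ and $n\delta$ as large, as we wish.

**The faults.** In this subsection, write $x'=(x_1,\dots,x_{d-1})$ and $y=\sigma^{-1}(x_d)$, so that $\mathrm dx=\sigma'(y)\,\mathrm dx'\,\mathrm dy$. Draw $j_1,\dots,j_{2D}$ uniformly without replacement from $\{1,\dots,3D\}$. Given these, draw independently

$$
\alpha_i\sim\mathrm{Unif}\big[(j_i-0.6)\ell,\,(j_i-0.4)\ell\big],\qquad\beta_i\sim\mathrm{Unif}\big[0,\ell/(10d)\big]^{d-1}.
$$

With $m_i(x')=\alpha_i+\beta_i\cdot x'$, the $i$th fault and its widened version are

$$
u_i(x)=\frac{\sigma'\big((y-m_i(x'))/\tau\big)}{12\,\sigma'(y)},\qquad\tilde u_i(x)=\frac{\sigma'\big((y-m_i(x'))/(L\tau)\big)}{12L\,\sigma'(y)}.
$$

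The faults are exchangeable. Let $\mathcal S$ consist of the $2^D$ sets $S\subset\{1,\dots,2D\}$ that contain exactly one element of each pair $\{i,D+i\}$, and put $\lambda_S=1+\sum_{i\in S}u_i$. The random intensity in the theorem is $\lambda_S$ for any fixed $S$.

We check that $\lambda_S\in\mathcal F(M,n)$. Under its process density, $x'$ is uniform. Given $x'$, the variable $y$ is a mixture of a standard logistic variable and $D$ logistic variables with locations $m_i(x')$ and scale $\tau$. The mixture weights are proportional to $1,\nu,\dots,\nu$. This is the model (1) with $a_i=1/\tau$ and $b_i=-m_i(x')/\tau$ for the faults. These $b_i$ are affine in the $d-1$ hidden units $x_k=\sigma(y_k)$. All other components and maps are taken to be identities. The parameters are bounded by $1/\tau=3\sqrt{Dn}/\kappa$, which is at most $n$ for small $c_2$.

The first lemma collects the properties of the faults. Part (iv) is a form of the classical smoothing estimate for the Radon transform (Natterer, 1986).

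**Lemma A.1.** *For small $\delta$, the following hold.*

*(i) $\sum_iu_i\le1$, $\tilde u_i\le1/L$ and $\int u_i=\int\tilde u_i=\nu$.*

*(ii) If $S,S'\in\mathcal S$ differ in $q$ pairs, then $h^2(\lambda_S,\lambda_{S'})\ge c\nu q$.*

*Moreover, conditionally on any collection of the other faults, $u=u_i$ and $\tilde u=\tilde u_i$ satisfy:*

*(iii) $\mathbb Eu(x)+\mathbb E\tilde u(x)\le C\nu$ for all $x$.*

*(iv) $\mathbb E\big(\int(u-\tilde u)g\big)^2\le C_L\nu^2\delta\int g^2$ for every fixed $g\in L^2(\mathcal X)$.*

*Proof.* The integrals in (i) follow by integrating over $y$. We have $e^{-|t|}/4\le\sigma'(t)\le e^{-|t|}$, $0<m_i<1$ and $L\tau\le1/2$. Therefore

$$
u_i\le0.91\,e^{-|y-m_i|/(2\tau)},\qquad\tilde u_i\le\frac{0.91}L\,e^{-|y-m_i|/(2L\tau)}. \tag{4}
$$

The surfaces $y=m_i(x')$ are vertically separated by at least $0.7\ell$. At any point, all faults other than the nearest therefore contribute at most $Ce^{-c/\delta}$ in total. This proves (i).

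The cores $\{|y-m_i|\le\tau\}$ are disjoint, and each has volume at least $c\nu$. On the $i$th core, $u_i\ge1/16$ and the other faults sum to at most $1/32$. As $\lambda_S\le2$, (ii) follows.

Given the other faults, at least $D$ values of $j_i$ remain available. So $\alpha_i$ has conditional density at most 15, and is independent of $\beta_i$. Integrating (4) over $\alpha_i$ gives (iii).

For (iv), first consider the region $y\notin[-1,2]$. By (4), the square of its contribution is at most $e^{-1/(L\tau)}\int g^2\le C_L\tau^3\int g^2$. This is within the stated bound because $\tau\le\delta$.

Let $g_0(x',y)$ equal $g$ on $(0,1)^{d-1}\times[-1,2]$ and vanish elsewhere, so that $\|g_0\|_{L^2(\mathbb R^d)}^2\le C\int g^2$. With $\psi(t)=\sigma'(t)-\sigma'(t/L)/L$, the remaining contribution is $\nu I(\alpha_i,\beta_i)$, where

$$
I(\alpha,\beta)=\iint\tau^{-1}\psi\big((y-\alpha-\beta\cdot x')/\tau\big)\,g_0(x',y)\,\mathrm dx'\,\mathrm dy.
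$$

It suffices to treat $d=2$. Indeed, we may condition on the other coordinates of $\beta$ and apply Jensen's inequality in $x_2,\dots,x_{d-1}$, after which these variables only shift $\alpha$.

For $d=2$, the Fourier transform of $I$ in $\alpha$ is $\hat\psi(\tau\omega)\hat g_0(-\omega\beta,\omega)$. The densities of $\alpha$ and $\beta$ are at most $15$ and $C/\ell$. Plancherel's theorem and the substitution $\xi=-\omega\beta$ give

$$
\mathbb EI^2\le C\iint\frac{|\hat\psi(\tau\omega)|^2}{\ell|\omega|}\,|\hat g_0(\xi,\omega)|^2\,\mathrm d\xi\,\mathrm d\omega.
$$

The function $\hat\psi$ is bounded, Lipschitz and zero at the origin, so $|\hat\psi(t)|^2\le C_L|t|$. Since $\tau/\ell=\delta$, this proves (iv). ∎

The second lemma shows that one more fault has little effect on an accurate posterior.

**Lemma A.2.** *Fix $\lambda$ with $1\le\lambda\le2$. Let $\mu$ be the posterior from a log-concave prior and a fixed pattern, and suppose that $\mu(h^2(e^f,\lambda)\le\delta)\ge1/2$. Let $u$ be a random fault with any of the conditional laws in Lemma A.1. Given $u$, let $Y$ be a Poisson process with intensity $nu$, and put*

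$$
Z(f)=\sum_{x\in Y}\big(f(x)-\log\lambda(x)\big).
$$

*Then, with probability at least $0.95$,*

$$
\log\mathbb E_\mu e^Z\le\gamma n\nu\qquad\text{and}\qquad\mathbb E_\mu|Z|\le\gamma n\nu.
$$

*Proof.* Here $\mathbb E_\mu$ integrates over $f$, and $\mathbb E$ over $(u,Y)$. Write $g=f-\log\lambda$, $s(x)^2=\mathbb E_\mu g(x)^2$ and $K=\{h^2(e^f,\lambda)\le\delta\}$. Since $\lambda\ge1$, every $f\in K$ satisfies

$$
c\int\min(g^2,1)\le\int(e^{g/2}-1)^2\le\delta. \tag{5}
$$

By (L2), $\mu(K\cap\{|g(x)|\ge c_0s(x)\})\ge1/4$ for each $x$. Integrating (5) over $K$ therefore gives $\int\min(s^2,1)\le C\delta$. So the nonrandom set $G=\{s\le1\}$ satisfies

$$
|\mathcal X\setminus G|+\int_Gs^2\le C\delta. \tag{6}
$$

We next define four events, each of probability at least $0.99$.

(a) By Lemma A.1(iii), (6) and (3), the expected number of points of $Y$ outside $G$ is at most $Cn\nu\delta\le C\kappa^2$. The first event is $Y\subset G$.

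(b) Similarly, $\mathbb E\sum_{x\in Y\cap G}s(x)\le Cn\nu\sqrt\delta$. The second event is that this sum is at most $\gamma n\nu$. Together with (a), it gives $\mathbb E_\mu|Z|\le\gamma n\nu$.

(c) Consider the affine functional

$$
U(f)=\sum_{x\in Y\cap G}g(x)-n\int_G\tilde ug.
$$

For fixed $f$, the Poisson mean and variance formulas and Lemma A.1(iii)–(iv) give

$$
\mathbb EU^2=n\int_G(\mathbb Eu)g^2+n^2\,\mathbb E\Big(\int_G(u-\tilde u)g\Big)^2\le\big(Cn\nu+C_Ln^2\nu^2\delta\big)\int_Gg^2.
$$

Integrating over $\mu$ and using (6) and (3), we obtain $\mathbb E\,\mathbb E_\mu U^2\le C\kappa^2+C_L\kappa^4$. The third event is $\mathbb E_\mu U^2\le c_0^2/4$. On it, (L2) gives $\mathbb E_\mu e^{2U}\le2$.

(d) Put $V(f)=\big(\int\tilde u\,(e^{g/2}-1)^2\big)^{1/2}$. By Lemma A.1(iii) and (5), $\mathbb E\,\mathbb E_\mu[V^21_K]\le C\nu\delta$. The fourth event is $\mathbb E_\mu[V^21_K]\le100C\nu\delta$. On it, Markov's inequality and $\mu(K)\ge1/2$ give $\mu(V\le v_0)\ge1/4$, where $v_0=\sqrt{400C\nu\delta}$.

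Assume that all four events hold. Since $\tilde u/\lambda\le1/L$, we have $|V(f)-V(f')|\le L^{-1/2}h(e^f,e^{f'})$. Put $W=(V-v_0)_+$. Proposition 3.2 gives $\mu(W\ge t)\le4e^{-nLt^2}$, and hence $\mathbb E_\mu e^{nLW^2/2}\le5$.

The inequality $g\le2(e^{g/2}-1)$ and the Cauchy–Schwarz inequality give

$$
2n\int_G\tilde ug\le4n\sqrt\nu\,V\le Cn\nu\sqrt\delta+\frac{8n\nu}L+\frac{nLW^2}2.
$$

As $Y\subset G$, we have $Z=U+n\int_G\tilde ug$. A second application of Cauchy–Schwarz yields

$$
\log\mathbb E_\mu e^Z\le\tfrac12\log10+Cn\nu\sqrt\delta+\frac{4n\nu}L.
$$

This is at most $\gamma n\nu$, because $4/L=\gamma/2$, $\delta$ is small and $n\nu$ is large. ∎

**Adding $D$ faults.** Given the faults, let $Y_0,Y_1,\dots,Y_{2D}$ be independent Poisson processes with intensities $n,nu_1,\dots,nu_{2D}$. Put

$$
X_S=Y_0\cup\bigcup_{i\in S}Y_i,\qquad X_*=\bigcup_{i=0}^{2D}Y_i,\qquad K_S(t)=\big\{f:h(e^f,\lambda_S)\le t\sqrt{\gamma\delta}\big\}.
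$$

Given the faults, $X_S$ is Poisson with intensity $n\lambda_S$. Define the events

$$
E_S=\big\{\Pi(K_S(1)\mid X_S)\ge e^{-\gamma n\delta}\big\},\qquad E_S^*=\big\{\Pi(K_S(5)\mid X_*)\ge3/4\big\}.
$$

We may assume that $e^{-\gamma n\delta}\le1/4$. We claim that

$$
\mathbb P(E_S^*)\ge0.9^D\,\mathbb P(E_S). \tag{7}
$$

Condition on $Y_0$ and $(u_i,Y_i)_{i\in S}$, and suppose that $E_S$ holds. Let $\mu_0=\Pi(\cdot\mid X_S)$. Proposition 3.2, applied to $K_S(1)$ and the complement of $K_S(3)$, gives $\mu_0(K_S(3))\ge1-e^{-3\gamma n\delta}\ge3/4$.

Reveal the other $D$ faults and their points one at a time. Let $Z_j$ be the functional of Lemma A.2 for the $j$th of these, always with $\lambda=\lambda_S$. The posterior after $j$ additions is $\mu_j\propto e^{Z_1+\dots+Z_j}\mu_0$. Call step $j$ *successful* if

$$
\log\mathbb E_{\mu_{j-1}}e^{Z_j}\le\gamma n\nu\qquad\text{and}\qquad\mathbb E_{\mu_0}|Z_j|\le\gamma n\nu.
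$$

Suppose that steps $1,\dots,j$ are successful. Since $j\nu\le\delta$,

$$
\mathbb E_{\mu_0}e^{Z_1+\dots+Z_j}=\prod_{i\le j}\mathbb E_{\mu_{i-1}}e^{Z_i}\le e^{\gamma n\delta}.
$$

Jensen's inequality for $\mu_0$ conditioned on $K_S(3)$ gives

$$
\int_{K_S(3)}e^{Z_1+\dots+Z_j}\,\mathrm d\mu_0\ge\tfrac34e^{-4\gamma n\delta/3}.
$$

Dividing, we get $\mu_j(K_S(3))\ge e^{-3\gamma n\delta}$. Proposition 3.2 now gives

$$
\mu_j(K_S(5))\ge1-e^{-4\gamma n\delta}e^{3\gamma n\delta}\ge3/4. \tag{8}
$$

As $25\gamma\le1$, both $\mu_j$ and $\mu_0$ satisfy the hypothesis of Lemma A.2. Applying the lemma to each, we see that step $j+1$ is successful with conditional probability at least $0.9$. The same holds for the first step. Since $\mu_D=\Pi(\cdot\mid X_*)$, inequality (8) with $j=D$ proves (7).

**Counting.** If $E_S^*$ and $E_{S'}^*$ both hold, then $K_S(5)$ and $K_{S'}(5)$ intersect. Hence $h^2(\lambda_S,\lambda_{S'})\le100\gamma\delta=3600\gamma D\nu$. By Lemma A.1(ii) and the choice of $\gamma$, the sets $S$ and $S'$ then differ in at most $D/10$ pairs.

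By Hoeffding's inequality, a Hamming ball of radius $D/10$ in $\{0,1\}^D$ has at most $2^De^{-0.32D}$ elements. At most this many of the events $E_S^*$ can therefore occur together. By exchangeability, $\mathbb P(E_S)$ does not depend on $S$. Summing (7) over $\mathcal S$ gives

$$
\mathbb P(E_S)\le0.9^{-D}e^{-0.32D}\le e^{-D/5}.
$$

Since $D\ge M/2$, the theorem follows with $c_1=\gamma\kappa/\sqrt2$. ∎

### A.4 Proof of Theorem 3.2

At a fixed exposure, the laws $\mathbb P_\lambda$, $\lambda\in\mathcal F$, are totally bounded in total variation and absolutely continuous with respect to $\mathbb P_1$. So if a sequence of events has $\mathbb P_1$-probability tending to zero, its $\mathbb P_\lambda$-probability tends to zero uniformly over $\mathcal F$. We use this in each of the three steps.

**Step 1: an estimator that inspects a region of volume $p$.** Let $r>R_{np}(\mathcal F)$, and take an estimator attaining $r$ at exposure $np$. Choose a finite Hellinger $\sqrt r$-net of $\mathcal F$, consisting of smooth positive functions on $[0,1]^d$ with integral at most 3. Replace the estimator by the nearest element of the net. Its Hellinger error is then at most $3\sqrt r$ with probability at least $0.99$.

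Partition $\mathcal X$ into equal dyadic cubes $Q_1,\dots,Q_m$. As the partition is refined, the sets of occupied cubes generate the $\sigma$-field of the pattern. By martingale convergence, the estimator agrees with a function of the set $S$ of occupied cubes, with probability tending to one. Write this net-valued function as $S\mapsto e^{f_S}$.

Let $A_j\subset Q_j$ be the concentric open cube of volume $p|Q_j|$, and let $A=\bigcup_jA_j$. For the pattern at exposure $n$, put $S(X)=\{j:X\cap A_j\ne\emptyset\}$. The total variation distance between the law of $S(X)$ and that of the occupied set at exposure $np$ is at most

$$
n\sum_j\Big|\int_{A_j}\lambda-p\int_{Q_j}\lambda\Big|.
$$

This is a seminorm in $\lambda$, bounded by $2n\|\lambda\|_1$, and it tends to zero for $\lambda$ continuous on $[0,1]^d$. It therefore tends to zero uniformly on $\mathcal F$. We may thus fix a partition for which

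$$
\inf_{\lambda\in\mathcal F}\mathbb P_\lambda\big(h^2(e^{f_{S(X)}},\lambda)\le9r\big)\ge0.97,\qquad\max_S\int_Ae^{f_S}\le4p. \tag{9}
$$

**Step 2: a Gaussian prior conditioned on a simplex.** Let $\phi_j\ge0$ be smooth, and positive exactly on $A_j$. Let $\theta=(\theta_S)$ be indexed by the subsets of $\{1,\dots,m\}$, with $\sum_S\theta_S=1$. For $t>0$, put

$$
f_\theta=\sum_S\theta_S\Big(f_S-t^2\sum_{j\notin S}\phi_j\Big).
$$

On the hyperplane $\sum_S\theta_S=1$, give $\theta$ the Gaussian density proportional to $\exp(-|\theta|^2-t\sum_S\theta_S|S|)$. For the moment, condition it on the simplex where all $\theta_S\ge0$.

On the simplex, $\int e^{f_\theta}\le3$ by convexity. For fixed $X$, the unnormalized log posterior density is therefore

$$
-t\sum_S\theta_S\Big(|S|+t\sum_{j\notin S}\sum_{x\in X}\phi_j(x)\Big)+O(1),
$$

where $O(1)$ is uniform in $t$ and $\theta$. The bracket equals $|S|$ when $S\supset S(X)$, and tends to infinity with $t$ otherwise. For large $t$, its value at $S(X)$ is thus smaller than every other value by at least 1.

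It follows that the coordinates $\theta_S$, $S\ne S(X)$, have a joint density bounded by a constant times that of independent exponential variables with rates at least $t$. Hence the posterior concentrates at the vertex $S(X)$ as $t\to\infty$.

Near that vertex, $f_\theta=f_{S(X)}+o(1)$ uniformly outside $A$, and $f_\theta\le f_{S(X)}+o(1)$ on $A$. By (9), the posterior probability of

$$
h^2(e^{f_\theta},e^{f_{S(X)}})<5p \tag{10}
$$

tends to one for every $X$. Fix $t$ so that this probability exceeds $3/4$ with $\mathbb P_\lambda$-probability at least $0.99$, for all $\lambda\in\mathcal F$.

**Step 3: removing the conditioning.** We let the likelihood enforce the constraints $\theta_S\ge0$. Choose distinct points $z_S\in\mathcal X$, and a smooth compactly supported function $0\le\chi\le1$ that equals 1 near the origin. With $\theta$ now unconditioned, put

$$
f^v_\theta(x)=f_\theta(x)+v\sum_S(1-\theta_S)\,\chi\big(e^{v/d}(x-z_S)\big).
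$$

This is affine in $\theta$, so it is a Gaussian field of finite rank with smooth sample paths.

For large $v$, the added spikes have disjoint supports of volume of order $e^{-v}$. Consequently, as $v\to\infty$:

- if some $\theta_S<0$, then $\int e^{f_\theta^v}\to\infty$;
- if all $\theta_S>0$, then $\|e^{f^v_\theta}-e^{f_\theta}\|_1\to0$.

Almost surely, the spikes miss $X$ for large $v$. The likelihood is then dominated by $\exp\sum_{x\in X}f_\theta(x)$, which is integrable under the Gaussian law of $\theta$. By dominated convergence, the posterior of $\theta$ converges in total variation to the posterior of Step 2.

By Fatou's lemma, we may therefore fix $v$ such that (10), with $f_\theta^v$ in place of $f_\theta$, has posterior probability at least $1/2$ with $\mathbb P_\lambda$-probability at least $0.98$, for all $\lambda\in\mathcal F$. Combining this with (9), the posterior gives mass at least $1/2$ to $\{h^2(e^f,\lambda)\le10p+18r\}$ with probability at least $0.95$. Letting $r$ decrease to $R_{np}(\mathcal F)$ completes the proof. ∎

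### A.5 Proof of Corollary 4.2

By Appendix A.1, the class $\mathcal F(M,M^{2s+2})$ has a Hellinger $M^{-s}$-net of size $e^{CM\log M}$. In particular, $\mathcal A_s$ is totally bounded.

We use the following case of the results of Birgé (2007). Given intensities $\lambda_1,\dots,\lambda_J$, there is an estimator taking values among them such that, for every $\lambda$,

$$
\mathbb E_\lambda h^2(\hat\lambda,\lambda)\le C\Big(\min_jh^2(\lambda_j,\lambda)+\frac{1+\log J}n\Big).
$$

Thus $R_n(\mathcal A_s)\le C(M^{-2s}+M\log M/n)$, and optimizing over $M$ gives the first bound. Theorem 3.2 with $p=(\log n/n)^{2s/(4s+1)}$ gives the last.

For the lower bound, take $M=\lfloor n^{1/(4s+1)}\rfloor$ in Appendix A.3. It suffices to check that $\lambda_S\in\mathcal A_s$. We have $h^2(\lambda_S,1)\le\delta\le M^{-2s}$, so the constant intensity serves for all widths below $M$. For widths $M'\ge M$, the intensity $\lambda_S$ is represented exactly by splitting its background component into equal parts. Its parameters are then bounded by $\max(M',3\sqrt{Mn}/\kappa)$, which is at most $(M')^{2s+2}$ for large $n$. Theorem 3.1 now gives the claim. ∎

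### A.6 Proof of Corollary 4.3

In Appendix A.3, $\int\lambda_S=1+\delta/36$ is nonrandom. Choose $n\in[k/2,k]$ with $n\int\lambda_S=k$, and let $\rho$ be the process density of $\lambda_S$. The event $|X_S|=k$ is independent of the faults and has probability at least $1/(3\sqrt k)$. Given this event and the faults, $X_S$ is an independent sample from $\rho$.

Add to $f$ an intercept $a$ with Lebesgue measure as its prior. Property (L1) still holds, because it is preserved under products. Substituting $\Gamma=n\int e^{f+a}$ shows that the posterior is proper for almost every nonempty pattern $X$. Under this posterior, $\rho_f$ has its density-estimation posterior, and $\Gamma$ is an independent $\mathrm{Gamma}(|X|,1)$ variable.

Appendix A.3 uses the prior only through (L1) and the posteriors given $X_S$ and larger patterns. It therefore yields $\mathbb P(E_S\cap\{X_S\ne\emptyset\})\le e^{-D/5}$ for this prior as well.

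When $|X_S|=k$, Chebyshev's inequality gives $|\sqrt\Gamma-\sqrt k|\le2$ with posterior probability at least $3/4$. In that case,

$$
h(e^{f+a},\lambda_S)\le2/\sqrt n+\sqrt2\,h(\rho_f,\rho).
$$

For small $c$, the event in the corollary thus implies that $K_S(1)$ has posterior mass at least $3/8$, so that $E_S$ holds. Dividing by $\mathbb P(|X_S|=k)$ completes the proof. ∎
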